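# CONVEX POLYNOMIAL PROGRAMS WITHOUT SMALL SEMIDEFINITE REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive linearization methods solve a nonlinear semidefinite program through a sequence of linear ones. We show that this sequence cannot in general be replaced by one linear semidefinite reformulation of polynomial size, valid for all linear objective terms. This holds even for convex polynomial data of fixed degree. For all large $n$, a probabilistic construction gives a strongly convex polynomial of degree eight in $n$ variables whose Hessian on the cube is as close to the identity as desired. Every linear semidefinite program whose value function approximates it on the cube, to a sufficiently small constant relative error, has size $\exp(\Omega(n/\log^2 n))$. Size $\exp(O(n))$ suffices. If convexity is required only on the cube, the lower bound holds in degree five and fails in degree three. On the same instances, successive linearization reaches this accuracy after a number of iterations independent of $n$.

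**Key Words.** Nonlinear semidefinite programs, successive linearization, convex polynomials, semidefinite representations, extension complexity.

## 1 Introduction

This paper concerns nonlinear semidefinite programs

$$\min_{X\in\mathcal S^{n\times n}} f(X)\quad\text{s.t.}\quad g(X)\le 0,\ X\succeq 0 \tag{1}$$

in which $f$ and the components of $g$ are convex polynomials of fixed degree. Here $\mathcal S^{n\times n}$ is the space of real symmetric matrices of order $n$.

Kanzow, Nagel and Fukushima [11] reduce general smooth problems of the form (1) to linear semidefinite programming in two stages. First, (1) is replaced by a sequence of convex quadratic subproblems. Second, each subproblem is rewritten as one linear conic program of polynomial size, in which the gradient of $f$ enters only the objective [11, Appendix A]. For a convex problem, one may ask whether the first stage is needed. Can every convex polynomial of fixed degree be passed to a linear semidefinite solver at polynomial cost, as a convex quadratic can?

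Several results point toward a positive answer. Small reformulations are known for many convex functions [2], including all sos-convex polynomials of fixed degree [10, 14]. Not every convex polynomial is sos-convex [1]. However, a theorem of Helton and Nie [10] gives an exact representation of some finite size on a box whenever the Hessian is positive definite there.

The known obstructions concern other kinds of sets. Scheiderer [20] found convex semialgebraic sets with no semidefinite representation. Superpolynomial size bounds were proved for the cut polytope and related polytopes by Lee, Raghavendra and Steurer [15]. They have recently been strengthened [6, 12] and extended to the matching polytope [18]; see [7] for separable states. Counting arguments such as [5] use families with exponentially long descriptions, while the bounds of [16] are polynomial in the dimension. To our knowledge, no superpolynomial lower bound was known for convex polynomials of fixed degree, even for exact representations.

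We answer the question negatively, with a nearly optimal bound (Theorem 2.2). The bound allows arbitrary auxiliary variables, arbitrary real coefficients, and a small constant relative error. The instances are almost perfectly conditioned, and the method of [11] solves them at a linear rate independent of $n$. Thus successive linearization can be almost exponentially more economical than every direct reformulation.

Our polynomials are perturbations of $\frac12\|x\|^2$ involving a sparse random quintic form $q$. The main new ingredient is a *pseudo-coupling* of two measures on $\{\pm1\}^n$ under which $q$ has different means. It makes the measures appear closer than convexity permits, and no small semidefinite program can detect this. Its construction uses the parity argument of Grigoriev [9] and Schoenebeck [21], and closures of the kind used in [3, 13]. We also use the idea from [6] of writing a smoothed positive semidefinite function as a square plus a small remainder. We prove the version needed here, which permits arbitrarily weak fixed smoothing.

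The paper is arranged as follows. Section 2 states the main theorem and some preliminary results. Section 3 constructs the polynomials, and Section 4 the pseudo-coupling. Section 5 treats smoothed semidefinite functions. Section 6 completes the proof and makes the comparison with successive linearization. Section 7 contains final remarks, and the probabilistic estimates are collected in Appendix A.

We write $\mathbb B:=[-1,1]^n$, $[n]:=\{1,\dots,n\}$ and $\langle A,B\rangle:=\operatorname{tr}(AB^\top)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For $S\subseteq[n]$, let $\chi_S(x):=\prod_{i\in S}x_i$ and $\|x\|_S^2:=\sum_{i\in S}x_i^2$. A scalar or matrix-valued function on $\{\pm1\}^n$ has an expansion $H=\sum_S\hat H(S)\chi_S$. Its homogeneous part of degree $k$ is $H_k$, and $\|H\|_p:=(\mathbb E\|H(x)\|^p)^{1/p}$ with $x$ uniform. The *noise operator* is

$$T_wH:=\sum_S w^{|S|}\hat H(S)\chi_S .$$

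For $w\in[-1,1]$, it averages $H$ over independent random sign changes. The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

## 2 Linear Semidefinite Models

We first specify which reformulations are allowed.

**Definition 2.1** A *linear semidefinite model of size $r$* is a function

$$\varphi(x)=\inf_w\{v^\top w:\ (x,w)\in\mathcal L,\ \mathcal A(x,w)\succeq0\},$$

where $w$ has any finite dimension, $\mathcal L$ is an affine subspace, and $\mathcal A$ is an affine map into $\mathcal S^{r\times r}$. It is a model of $F$ *with error $\eta$* if $|\varphi-F|\le\eta$ on $\mathbb B$.

Several matrix inequalities and linear inequalities can be combined into one block diagonal constraint, and a second-order cone constraint contributes at most its dimension to $r$. The definition also covers relaxations of the epigraph of a differentiable convex $F$ that give the value $\min_{x\in\mathbb B}(F(x)+a^\top x)$ within $\eta$ for every $a$. Indeed, such a relaxation has $\varphi\le F$, and the choice $a=-\nabla F(x)$ gives $\varphi(x)\ge F(x)-\eta$.

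**Theorem 2.2** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$, there are polynomials $F_5,F_8$ on $\mathbb R^n$, of degrees five and eight, with the following properties.*

*(a) Both satisfy $(1-\delta)I\preceq\nabla^2F(x)\preceq(1+\delta)I$ on $\mathbb B$. Moreover, $\nabla^2F_8(x)\succeq(1-\delta)I$ on all of $\mathbb R^n$.*

*(b) Every linear semidefinite model of $F_5$ or $F_8$ with error $cn$ has size at least $\exp(cn/\log^2n)$.*

The polynomials vary by an amount of order $n$ on $\mathbb B$, so $cn$ is a constant relative error. The bound is optimal up to the factor $\log^2n$ in the exponent. To see this, take a grid within $\ell_\infty$-distance $\sqrt c$ of every point of $\mathbb B$. By (a), the maximum of the tangent planes at its $\exp(O(n))$ points has error at most $cn$.

The following variant of the moment construction in [10, 14] shows that degree five cannot be lowered to three.

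**Proposition 2.3** *A polynomial $F$ of degree at most three that is convex on $\mathbb B$ has an exact model of size $2n+2$.*

**Proof.** Minimize $L(F)$ over linear functionals $L$ on cubic polynomials in $\xi$, subject to $L(1)=1$, $L(\xi)=x$, and

$$L\big((u_0+u^\top\xi)^2\big)\ge0,\qquad L\big((u_0\xi-u)^\top\nabla^2F(\xi)(u_0\xi-u)\big)\ge0\quad\text{for all }(u_0,u).$$

These are two matrix inequalities of order $n+1$. For $x\in\mathbb B$, evaluation at $x$ is feasible. Conversely, applying a feasible $L$ to

$$F(\xi)=F(x)+\nabla F(x)^\top(\xi-x)+(\xi-x)^\top\big(\tfrac13\nabla^2F(x)+\tfrac16\nabla^2F(\xi)\big)(\xi-x)$$

gives $L(F)\ge F(x)$. □

Our lower bound starts from the factorization theorem of [8], with a rescaling in the spirit of [5].

**Lemma 2.4** *Let $F$ be differentiable and convex on $\mathbb B$, with a model of size $r$ and error $\eta>0$. For $x,y\in\{\pm1\}^n$, put*

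$$Z(x,y):=F(x)-F(y)-\nabla F(y)^\top(x-y)+3\eta .$$

*Then there are matrices $A(y)\succeq0$ and $0\preceq B(x)\preceq I$ of order $r'\le r+2n+2$ such that*

$$Z(x,y)=\langle A(y),B(x)\rangle,\qquad \operatorname{tr}A(y)\le r'\max Z .$$

**Proof.** Append the $2n$ inequalities $x\in\mathbb B$ to $\mathcal A$, and let $\mathcal W$ be the set of feasible pairs. The affine function

$$l_y(x,w):=v^\top w-F(y)-\nabla F(y)^\top(x-y)+\eta$$

is nonnegative on $\mathcal W$. Restrict to the affine hull of $\mathcal W$, and compress $\mathcal A$ to its range at a relative interior point. This describes $\mathcal W$ by a strictly feasible matrix inequality. Strong duality gives $l_y=\langle A_y,\mathcal A\rangle+\mu_y$ on this hull, with $A_y\succeq0$ and $\mu_y\ge0$.

Choose a feasible $w_x$ with $s_x:=F(x)+2\eta-v^\top w_x\ge0$. Then $A(y):=\operatorname{diag}(A_y,\mu_y,1)$ and $B(x):=\operatorname{diag}(\mathcal A(x,w_x),1,s_x)$ factor $Z$.

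Compress both families to the span of the ranges of the $B(x)$, and let $r'$ be its dimension. After mutually inverse congruences, we may assume that $I$ maximizes the determinant over the convex hull of the $B(x)$. Optimality gives $\operatorname{tr}B(x)\le r'$, and $\operatorname{tr}A(y)=\langle A(y),I\rangle\le\max Z$. Finally, divide $B$ by $r'$ and multiply $A$ by $r'$. □

## 3 Construction of the Polynomials

Let $\mathcal E$ be a family of five-element subsets of $[n]$, called *edges*, with signs $\sigma_e\in\{\pm1\}$. Put

$$q(x):=\sum_{e\in\mathcal E}\sigma_e\chi_e(x).$$

For $K\subseteq\mathcal E$, let $\partial K$ be the set of vertices that lie in an odd number of edges of $K$. Let $N(U_1,\dots,U_l)$ count the edges containing $l$ distinct vertices, one from each $U_i$. For $A\subseteq[n]$, let

$$M(A,x):=\nabla^2q(x)-\nabla^2q(x'),$$

where $x'$ is $x$ with the coordinates in $A$ set to zero. This matrix has zero diagonal. Its $(i,j)$ entry is the sum of $\sigma_e\chi_{e\setminus\{i,j\}}(x)$ over the edges $e\supseteq\{i,j\}$ for which $e\setminus\{i,j\}$ meets $A$.

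The next lemma is proved in Appendix A.

**Lemma 3.1** *For every sufficiently large integer $\Delta$ there are $\gamma>0$ and $0<\gamma'\le\gamma/200$ such that the following holds for all large $n$. With*

$$\varepsilon:=\frac1{2\sqrt\Delta},\qquad D:=\lfloor\gamma'n\rfloor,\qquad \iota:=2^{-\gamma n/4},$$

*one can choose $\mathcal E$ and $\sigma$ with these properties:*

*(H.1) $\Delta n/2\le|\mathcal E|\le\Delta n$, and each vertex lies in at most $200\Delta$ edges.*

*(H.2) Every $K\subseteq\mathcal E$ with $|K|\le\gamma n$ covers at least $15|K|/4$ vertices.*

*(H.3) For $l=2,3$ and all $U_1,\dots,U_l\subseteq[n]$,*

$$N(U_1,\dots,U_l)\le C\Big(\Delta n\prod_i\frac{|U_i|}n+\max_i|U_i|\log\Delta\Big).$$

*(H.4) $|\mathbf 1_U^\top M(A,x)\mathbf 1_V|\le C\sqrt{nN(A,U,V)}$ for all $A,U,V\subseteq[n]$ and $x\in\mathbb B$.*

*(H.5) There are at most $\iota^{-1/2}$ subsets of $[n]$ of size at most $44D$, and*

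$$\sum_{|U|\le44D}\Big|\sum_{|K|>\gamma n,\ \partial K=U}\ \prod_{e\in K}\varepsilon\sigma_e\Big|\le\iota .$$

A termwise estimate bounds $\nabla^2q$ on $\mathbb B$ by $C\Delta$. Cancellation improves this to almost $\sqrt\Delta$. To obtain a bound on all of $\mathbb R^n$, define

$$\omega(x,h):=\frac1\Delta\sum_e\|x\|_e^6\|h\|_e^2+\frac1n\sum_ix_i^6\,\|h\|^2 .$$

We use the following result of Bilu and Linial [4, Lemma 3.3]. Let $M$ be symmetric with zero diagonal and rows of $\ell_1$-norm at most $d$. Suppose that $0<a\le d$ and $|\mathbf 1_U^\top M\mathbf 1_V|\le a\sqrt{|U||V|}$ for all disjoint $U,V$. Then the spectral norm of $M$ is at most $Ca(1+\log(d/a))$.

**Lemma 3.2** *There is an absolute constant $C_1$ such that*

$$|h^\top\nabla^2q(x)h|\le C_1\sqrt\Delta\log^4\!\Delta\,\big(\|h\|^2+\omega(x,h)\big)\qquad\text{for all }x,h\in\mathbb R^n.$$

**Proof.** For nonempty $A$, let $\deg_A(i)$ count the edges that contain $i$ and meet $A$. Let $x\in\mathbb B$ and $\max\{1,\Delta|A|/n\}\le d\le400\Delta$. We claim that the principal submatrix of $M(A,x)$ on $\{i:\deg_A(i)\le d\}$ has spectral norm at most

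$$C\sqrt d\log^2\!\Delta. \tag{2}$$

Its rows have $\ell_1$-norm at most $4d$. Take disjoint sets $U,V$ of its indices, of sizes $u\le v$, and put $s:=\sqrt{duv}$ and $N:=N(A,U,V)$. By (H.4) and the termwise bound,

$$|\mathbf 1_U^\top M(A,x)\mathbf 1_V|\le C\min\{N,\sqrt{nN}\}.$$

It therefore suffices to bound this minimum by $Cs\log\Delta$.

If $v\ge du$, then $N\le du\le s$. Otherwise $v\le s$, and (H.3) with $l=3$ and $l=2$ gives

$$N\le C\big(s^2/n+|A|\log\Delta+s\log\Delta\big),\qquad N\le C\big(s^2/|A|+s\log\Delta\big).$$

Unless $N\le2Cs\log\Delta$, the last term of both estimates can be absorbed into the left-hand side. Then either $N\le Cs^2/n$, or both $N\le C|A|\log\Delta$ and $N\le Cs^2/|A|$. In the first case $\sqrt{nN}\le Cs$. In the second, $N^2\le Cs^2\log\Delta$. This proves (2).

Now let $x\in\mathbb R^n$. Obtain $x^{(j)}$ by setting the coordinates with $|x_i|>2^j$ to zero. Put $A_j:=\{i:2^{j-1}<|x_i|\le2^j\}$ and $J:=\lceil\frac16\log_2\Delta\rceil$. Then

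$$\nabla^2q(x)=M([n],x^{(0)})+\sum_{j=1}^J8^jM(A_j,2^{-j}x^{(j)})+\big(\nabla^2q(x)-\nabla^2q(x^{(J)})\big).$$

The first term is bounded by (2) with $d=200\Delta$. The last involves only edges with $\|x\|_e>\Delta^{1/6}$. Each of these contributes at most $4\|x\|_e^3\|h\|_e^2\le4\Delta^{-1/2}\|x\|_e^6\|h\|_e^2$ to the quadratic form.

Consider the $j$th middle term, and put $d_k:=2^k\max\{1,\Delta|A_j|/n\}$. Split $h=\sum_{k\ge0}h^k$ according to the least $k$ with $\deg_{A_j}(i)\le d_k$. There are $O(\log\Delta)$ parts. By (2), the quadratic form of this term is at most

$$C\log^2\!\Delta\sum_k8^j\sqrt{d_k}\,\|h^k\|\|h\|\le C\sqrt\Delta\log^2\!\Delta\sum_k\Big(\|h\|^2+\frac{64^jd_k}\Delta\|h^k\|^2\Big)$$

in absolute value. Furthermore,

$$\sum_kd_k\|h^k\|^2\le d_0\|h\|^2+2\sum_{e\cap A_j\ne\emptyset}\|h\|_e^2 .$$

We have $64^j\le64\Delta$, and $64^j\le64x_i^6$ for $i\in A_j$. Hence the term contributes at most $C\sqrt\Delta\log^3\!\Delta\,(\|h\|^2+\omega(x,h))$. Summing over $j$ completes the proof. □

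We can now define the polynomials. Let

$$\Psi(x):=\frac1\Delta\sum_e\|x\|_e^8+\frac1n\sum_{i,j}(x_i^2+x_j^2)^4,$$

$$F_5:=\tfrac12\|x\|^2+\lambda q,\qquad F_8:=F_5+\mu\Psi,\qquad\lambda:=\frac{\mu}{C_1\sqrt\Delta\log^4\!\Delta}. \tag{3}$$

The Hessian of $\|u\|^8$ lies between $8\|u\|^6I$ and $56\|u\|^6I$. Thus $h^\top\nabla^2\Psi(x)h\ge8\omega(x,h)$, and Lemma 3.2 gives $\nabla^2F_8\succeq(1-\mu)I$ everywhere. On $\mathbb B$, both $\omega(x,h)$ and $h^\top\nabla^2\Psi(x)h$ are at most $C\|h\|^2$ by (H.1). Taking $\mu:=\delta/C_2$ with a large absolute constant $C_2$ therefore proves Theorem 2.2(a).

For the rest of the paper, put

$$\theta:=\Delta^{-1/13},\qquad\rho:=1-\theta,\qquad\kappa:=2\varepsilon(3/\theta)^5=243\,\Delta^{-3/26}.$$

We fix $\Delta$, depending only on $\delta$, so large that

$$\theta\le1/40,\qquad224\kappa\le\theta,\qquad\lambda\sqrt\Delta\ge128\theta. \tag{4}$$

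## 4 A Pseudo-Coupling

Define a positive measure on $\{\pm1\}^n$ by

$$\nu(y):=2^{-n}\prod_{e\in\mathcal E}\big(1+\varepsilon\sigma_e\chi_e(y)\big).$$

Under $\nu$, the mean of $q$ is about $\varepsilon|\mathcal E|$. Under the uniform measure it is zero. We will attach to each $y$ a functional $L_y$ that behaves like an average over points near $y$. Yet the mixture of these functionals under $\nu$ will behave like the uniform measure.

Let $S\subseteq[n]$ with $|S|\le\gamma n/4$, and let $K\subseteq\mathcal E$. A vertex of $e\in K$ is *free* if it lies neither in $S$ nor in another edge of $K$. We call $K$ *$S$-tight* if $|K|\le\gamma n$ and each of its edges has at most two free vertices.

**Lemma 4.1** *Every $S$-tight set has at most $2|S|$ edges, and there is an $S$-tight set $\operatorname{cl}(S)$ containing all others. If $\operatorname{cl}(S)\subsetneq K$ and $|K|\le\gamma n$, then some edge of $K\setminus\operatorname{cl}(S)$ has three free vertices. If $|S|\le1$, then $\operatorname{cl}(S)=\emptyset$.*

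**Proof.** By (H.2), at least $2\cdot\frac{15}4|K|-5|K|=\frac52|K|$ vertices lie in exactly one edge of $K$. Tightness allows at most $2|K|+|S|$ such vertices, so $|K|\le2|S|$. The union of two tight sets thus has size at most $\gamma n$ and is again tight. This gives $\operatorname{cl}(S)$.

A strictly larger $K$ is not tight, so it has an edge with three free vertices. This edge cannot belong to $\operatorname{cl}(S)$.

For $|S|\le1$, a single edge is not tight. Two edges cover at least eight vertices, at least six of which lie in only one edge. They are therefore not tight either. □

For each vertex $i$, take independent random variables $z_i$, uniform on $\{\pm1\}$, and $b_i\in\{0,1\}$, with mean $\theta$. Given $y$, put

$$\xi_i:=(1-b_i)y_i+b_iz_i,\qquad\zeta_i:=\frac\rho\theta b_iz_i,\qquad\psi_i:=y_i-\zeta_i .$$

Thus $\xi$ is a noisy copy of $y$. The decomposition $y_i=\zeta_i+\psi_i$ has two properties:

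$$\mathbb E_{z_i}\zeta_i=0\ \text{ for fixed }y_i,b_i;\qquad\mathbb E\psi_i=\mathbb E\psi_i\xi_i=0\ \text{ for uniform }y_i. \tag{5}$$

The last equality holds because $\mathbb Ey_i\xi_i=\mathbb E\zeta_i\xi_i=\rho$.

Expand $\chi_e(y)=\prod_{i\in e}(\zeta_i+\psi_i)=\alpha_e+\beta_e$, where

$$\alpha_e:=\sum_{R\subseteq e,\ |R|\ge3}\chi_R(\zeta)\chi_{e\setminus R}(\psi),\qquad\beta_e:=\sum_{R\subseteq e,\ |R|\le2}\chi_R(\zeta)\chi_{e\setminus R}(\psi).$$

This is where degree five is used. *Given any three vertices of $e$, every term of $\alpha_e$ has a factor $\zeta_i$ at one of them, and every term of $\beta_e$ has a factor $\psi_i$ at one of them.* Set

$$w_e:=\frac{1+\varepsilon\sigma_e\beta_e}{1+\varepsilon\sigma_e\chi_e(y)}=1-\frac{\varepsilon\sigma_e\alpha_e}{1+\varepsilon\sigma_e\chi_e(y)} .$$

For fixed $y$ and $b$, the function $w_e-1$ is a linear combination of monomials $\chi_R(z)$ with $R\subseteq e$ and $|R|\ge3$. The absolute values of its coefficients sum to at most $2\varepsilon(1+2/\theta)^5\le\kappa$.

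Define a linear functional $L_y$ on functions on $\{\pm1\}^n$ by

$$L_y(\chi_S):=\mathbb E_{b,z}\Big[\chi_S(\xi)\prod_{e\in\operatorname{cl}(S)}w_e\Big]\quad\text{for }|S|\le2D, \tag{6}$$

and $L_y(\chi_S):=0$ for $|S|>2D$.

In (6), we may replace $\operatorname{cl}(S)$ by any $K\supseteq\operatorname{cl}(S)$ with $|K|\le\gamma n$. Indeed, if $e$ has three free vertices, then averaging over their variables $z_i$ eliminates $\alpha_e$ and replaces $w_e$ by $1$. By Lemma 4.1, this can be repeated until only $\operatorname{cl}(S)$ remains.

**Lemma 4.2** *For every $y$, we have $L_y(1)=1$, $L_y(x_i)=\rho y_i$ and $|L_y(\chi_S)|\le1$. Moreover, $L_y(p^2)\ge0$ whenever $\deg p\le D$.*

**Proof.** The first two identities follow from the last statement of Lemma 4.1.

Fix $b$. Since $\kappa\le1$, each $w_e$ is a convex combination of functions $1+s_e\chi_{R_e}(z)$ with $s_e\in\{\pm1\}$, $R_e\subseteq e$ and $|R_e|\ge3$. Make these choices independently for all edges. Then $L_y$ is an average of the resulting functionals, and it suffices to treat one of them.

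For $|U|\le2D$, call $K$ a *derivation* of $U$ if $|K|\le\gamma n$ and the symmetric difference of the sets $R_e$, $e\in K$, equals $U$. A derivation is $U$-tight, so it has at most $4D$ edges. The only derivation of $\emptyset$ is empty. The symmetric difference of derivations of $U$ and $U'$ derives $U\triangle U'$, so derivations are unique. Put $\pi(U):=\prod_{e\in K}s_e$ if $U$ has a derivation $K$, and $\pi(U):=0$ otherwise.

For $U\subseteq S$, any derivation of $U$ lies in $\operatorname{cl}(S)$. Hence

$$\mathbb E_z\Big[\chi_U(z)\prod_{e\in\operatorname{cl}(S)}\big(1+s_e\chi_{R_e}(z)\big)\Big]=\pi(U).$$

Our functional therefore substitutes $\xi$ for $x$, which does not increase the degree, and then replaces $\chi_U(z)$ by $\pi(U)$. This gives the bound on $L_y(\chi_S)$.

On sets of size at most $D$, the relation $\pi(U\triangle U')\ne0$ is an equivalence relation. Within the class of $U_0$, we have $\pi(U\triangle U')=\pi(U\triangle U_0)\pi(U'\triangle U_0)$. The matrix $(\pi(U\triangle U'))$ is thus block diagonal with positive semidefinite blocks of rank one. This proves nonnegativity on squares. □

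The second property in (5) controls the mixture of the $L_y$.

**Lemma 4.3** *The following statements hold:*

*(a) $|\int d\nu-1|\le\iota$, and $|\int\chi_e\,d\nu-\varepsilon\sigma_e|\le\iota$ for $e\in\mathcal E$.*

*(b) $|\int L_y(\chi_S)\,d\nu(y)|\le\iota$ for all $S\ne\emptyset$.*

*(c) $\int L_y(T_\rho p)^2\,d\nu(y)\le2\|p\|_2^2$ for every real function $p$ on $\{\pm1\}^n$.*

**Proof.** Suppose that $|\phi|\le1$ and that $\phi$ depends only on coordinates in a set $V$ with $|V|\le44D$. Expand the product defining $\nu$. Only sets $K$ with $\partial K\subseteq V$ contribute to $\int\phi\,d\nu$, and those with $|K|\le\gamma n$ are $V$-tight. Thus (H.5) gives

$$\Big|\int\phi\,d\nu-\mathbb E_y\Big[\phi(y)\prod_{e\in\operatorname{cl}(V)}\big(1+\varepsilon\sigma_e\chi_e(y)\big)\Big]\Big|\le\iota. \tag{7}$$

Distinct subsets of $\operatorname{cl}(V)$ have distinct boundaries, because there is no nonempty $\emptyset$-tight set. Taking $V=\emptyset$ and $V=e$ proves (a).

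Let $|S|,|S'|\le2D$. The product $L_y(\chi_S)L_y(\chi_{S'})$ depends only on the set $V$ formed by $S$, $S'$ and the vertices of their closures. We have $|V|\le44D$, and $K:=\operatorname{cl}(V)$ contains both closures. By (7) and the remark after (6), the integral of this product differs by at most $\iota$ from

$$\Gamma(S,S'):=\mathbb E\Big[\chi_S(\xi)\chi_{S'}(\xi')\prod_{e\in K}u_e\Big],\qquad u_e:=\big(1+\varepsilon\sigma_e\chi_e(y)\big)w_ew_e'. \tag{8}$$

Here $y$ is uniform, and primed quantities use the same $y$ with an independent copy of $(b,z)$. The matrix $\Gamma$ is symmetric.

We claim that $K$ can be replaced by $\operatorname{cl}(S)$ in (8), *whatever $S'$ is*. Suppose that $e$ has three free vertices with respect to $S$, and write $u_e=w_e(1+\varepsilon\sigma_e\beta_e')$. Averaging over the $z_i$ at these vertices replaces $w_e$ by $1$. Each term of $\beta_e'$ contains $\psi_i'$ for one of the free vertices $i$. The rest of the integrand depends on the variables at $i$ at most through a factor $\xi_i'$. By (5), the term has mean zero. Hence $e$ can be deleted, and Lemma 4.1 proves the claim.

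In particular, $\Gamma(\emptyset,S')=0$ for $S'\ne\emptyset$, which gives (b).

Next, $|u_e-1|\le(1+\kappa)^3-1\le7\kappa$. Expand

$$\prod_{e\in\operatorname{cl}(S)}u_e=\sum_{J\subseteq\operatorname{cl}(S)}\prod_{e\in J}(u_e-1).$$

The term indexed by $J$ contributes to $\Gamma(S,S')$ only if $J$ covers $S\triangle S'$. For fixed $S$ and $J$, this leaves at most $32^{|J|}$ sets $S'$. Using (4), we get

$$\sum_{S'}|\Gamma(S,S')|\le(1+224\kappa)^{2|S|}\le\rho^{-2|S|}.$$

Put $a_S:=\rho^{|S|}|\hat p(S)|$ for $|S|\le2D$. By symmetry of $\Gamma$ and (H.5),

$$\int L_y(T_\rho p)^2d\nu\le\sum_Sa_S^2\sum_{S'}|\Gamma(S,S')|+\iota\Big(\sum_Sa_S\Big)^2\le(1+\iota^{1/2})\|p\|_2^2 .$$

This proves (c). □

## 5 Smoothing Semidefinite Functions

The functionals $L_y$ are nonnegative on squares of low degree, but the factor $B$ in Lemma 2.4 may have any degree. This section closes that gap.

Let $\partial_S\chi_U:=\chi_{U\setminus S}$ if $S\subseteq U$, and $\partial_S\chi_U:=0$ otherwise. For a matrix-valued function $W$ and $w\in[-1,1]$,

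$$T_w(WW^\top)=\sum_SW^S(W^S)^\top,\qquad W^S:=(1-w^2)^{|S|/2}\,T_w\partial_SW. \tag{9}$$

To verify this, write each noisy coordinate as $wx_i$ plus an independent centered variable of variance $1-w^2$, and expand. Placing the $W^S$ side by side gives $T_w(WW^\top)=\tilde W\tilde W^\top$. The passage from $W$ to $\tilde W$ preserves $\|\cdot\|_2$ and never moves Fourier mass to a higher degree.

Write $\rho=e^{-t/2}$, so that $0<t\le1$, and let $P_s:=T_{e^{-s/2}}$. For an integer $\ell\ge1$ and $0\le j\le\ell$, put

$$\tau_j:=2^{j-\ell}\,t/2,\qquad k_j:=128(j+1)^2/\tau_0 .$$

We will use the weighted norm

$$\|G\|_*^2:=\sum_ke^{tk/8}\|G_k\|_2^2,$$

which does not increase under (9). For a positive semidefinite function $Q$, let $\|Q\|_{\rm tr}:=\mathbb E\operatorname{tr}Q$ and $\|Q\|_{\max}:=\max_x\lambda_{\max}(Q(x))$.

**Lemma 5.1** *For every positive semidefinite function $Q$ there are a matrix-valued function $G$ and positive semidefinite functions $R_0,\dots,R_\ell$ such that*

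$$P_{\tau_\ell}Q=GG^\top+\sum_{j=0}^\ell P_{\tau_\ell-\tau_j}R_j,\qquad\|G\|_*^2\le e^{k_\ell}\|Q\|_{\rm tr}.$$

*Moreover, $\|R_j\|_{\max}\le\frac14\|Q\|_{\max}$ for all $j$, $\|R_0\|_{\rm tr}\le\|Q\|_{\rm tr}$, and $\|R_j\|_{\rm tr}\le e^{-8\cdot2^j}\|Q\|_{\rm tr}$ for $j\ge1$.*

**Proof.** Start with $W:=Q^{1/2}$ and apply (9) successively over the time intervals ending at $\tau_0,\dots,\tau_\ell$. At time $\tau_j$, this gives factors indexed by histories $(S_0,\dots,S_j)$. Put $Y_j:=|S_0|+\dots+|S_j|$ and $p_j:=1-e^{-\tau_j}\ge\tau_j/2$. Stop a history at the first $j$ with $Y_j>k_jp_j$.

Let $R_j$ be the sum of $HH^\top$ over the factors $H$ stopped at $j$. Let $G$ consist of the final factors that were never stopped. The identity then follows from (9).

A stopped history contains a nonempty set, so its factor does not change when a constant matrix is subtracted from $W$. With $m:=\|Q\|_{\max}^{1/2}$, it follows that

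$$R_j\preceq P_{\tau_j}\big((W-\tfrac m2I)^2\big)\preceq\tfrac{m^2}4I .$$

For the other estimates, give the elements of a set $U$ independent exponential lifetimes of mean one. Consider the Fourier coefficient at $V$ of the factor with history $(S_0,\dots,S_j)$. It vanishes unless $V,S_0,\dots,S_j$ are disjoint. If they are, and $U$ is their union, its squared norm equals $\|\hat W(U)\|^2$ times a probability: that exactly $S_i$ dies in the $i$th interval, for each $i\le j$. Since $\sum_U\|\hat W(U)\|^2=\|Q\|_{\rm tr}$, it suffices to estimate probabilities for each $U$. The variable $Y_j$ is then binomial with mean $|U|p_j$.

Chernoff's bound for a binomial variable $Y$ with mean $\bar y$ gives the estimate $\exp(-(\sqrt y-\sqrt{\bar y})^2)$ for $\Pr(Y\ge y)$ if $y\ge\bar y$, and for $\Pr(Y\le y)$ if $y\le\bar y$. Stopping at $j\ge1$ requires both

$$Y_{j-1}\le k_{j-1}p_{j-1}\qquad\text{and}\qquad Y_j>k_jp_j.$$

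Apply the bound to the first event if $\sqrt{|U|}\ge\frac12(\sqrt{k_{j-1}}+\sqrt{k_j})$, and to the second otherwise. In either case the probability is at most $\exp(-32p_{j-1}/\tau_0)\le e^{-8\cdot2^j}$.

Finally, the probability of never stopping is at most

$$e^{k_\ell}\,\mathbb Ee^{-Y_\ell}\le e^{k_\ell-|U|p_\ell/2}\le e^{k_\ell-t|U|/8}.$$

Since $|V|\le|U|$, the bound on $\|G\|_*$ follows. □

Because the thresholds $k_j$ increase, late stopping is unlikely for every degree. The remainders can therefore be decomposed many times within a fixed total amount of noise.

**Lemma 5.2** *Let $Q$ have order $r$ and satisfy $0\preceq Q\preceq I$. Then $T_\rho Q=GG^\top+R$ with*

$$\|G\|_*^2\le3re^{k_\ell},\qquad R\succeq0,\qquad\|R\|_2^2\le3re^{-2^\ell/4}.$$

**Proof.** We build a finite tree of pairs $(Q',s)$ with root $(Q,0)$. If $s\le t/2=\tau_\ell$, apply Lemma 5.1 to $Q'$ and give the node the children $(R_j,s+\tau_j)$. Leaves have $t/2<s\le t$. Assign to each node the weight

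$$e^{s/(4\tau_0)}\big(\|Q'\|_{\rm tr}\|Q'\|_{\max}\big)^{1/2}.$$

The total weight of its children is at most its own weight times

$$\tfrac12e^{1/4}+\tfrac12\sum_{j\ge1}e^{-4\cdot2^j+2^j/4}<\tfrac23 .$$

All weights therefore sum to at most $3\sqrt r$. Since $\|Q'\|_{\rm tr}\le r\|Q'\|_{\max}$, we obtain

$$\sum_{(Q',s)}e^{s/(4\tau_0)}\|Q'\|_{\rm tr}\le3r. \tag{10}$$

Carry the square produced at each internal node forward to time $t$ by (9), and collect all factors in $G$. Let $R$ be the sum of $P_{t-s}Q'$ over the leaves. Then $P_tQ=GG^\top+R$. By (10), $G$ satisfies the stated bound and $\|R\|_{\rm tr}\le3re^{-2^\ell/4}$. Finally, $0\preceq R\preceq I$ implies $\|R\|_2^2\le\|R\|_{\rm tr}$. □

It remains to truncate $G$. We use three classical facts.

- *Hypercontractivity* [17]: $\|T_wH\|_{p'}\le\|H\|_p$ if $1<p\le p'$ and $0\le w\le\sqrt{(p-1)/(p'-1)}$. The matrix-valued case follows from $\|T_wH(x)\|\le(T_w\|H\|)(x)$.
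- *Bernstein's lemma* [19]: a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $e^{bk}$ inside the ellipse with foci $\pm1$ and sum of semiaxes $e^b$.
- *The two-constants theorem* [19]: a holomorphic function bounded by $m$ on a bounded convex domain, and by $me^{-s}$ on a closed disc inside it, is bounded by $me^{-\vartheta s}$ at a given point of the domain. Here $\vartheta>0$ depends only on the domain, the disc and the point.

**Proposition 5.3** *Let $\Lambda$ be a linear functional on functions $\{\pm1\}^n\to\mathcal S^{r\times r}$ such that*

*(i) $|\Lambda(H)|\le\|H\|_2$ for all $H$;*

*(ii) $0\le\Lambda(HH^\top)\le\|H\|_2^2$ for all $H$ with $r$ rows and degree at most $D$.*

*If $0\preceq Q\preceq I$ and $D$ is sufficiently large, then*

$$\Lambda(T_{\rho^2}Q)\ge-Cr\exp(-c_0D/\log^2D).$$

*The constants $C,c_0>0$ and the threshold for $D$ depend only on $\rho$.*

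**Proof.** Constants in this proof depend on $\rho$. Take $G,R$ from Lemma 5.2, with $\ell$ to be chosen. Put $b:=t/32$ and $m:=3re^{k_\ell}$, so that $\|G_k\|_2\le\sqrt m\,e^{-2bk}$. Let $\bar G:=\sum_{k\le D}G_k$, and consider the polynomial

$$\phi(w):=\Lambda\big(T_w(GG^\top-\bar G\bar G^\top)\big),\qquad w\in\mathbb C.$$

By (9), property (ii) also holds for $\Lambda\circ T_w$ when $w\in[-1,1]$. Let $k,k'\le D$. The Cauchy–Schwarz inequality shows that

$$\tfrac12\Lambda\big(T_w(G_kG_{k'}^\top+G_{k'}G_k^\top)\big)$$

is bounded by $\|G_k\|_2\|G_{k'}\|_2$ on this interval. It is a polynomial in $w$ of degree at most $k+k'$. Let $\Omega$ be the intersection of the open unit disc with the interior of the ellipse in Bernstein's lemma. That lemma, together with (i) and $GG^\top\preceq I$, gives

$$|\phi(w)|\le\sqrt r+m\Big(\sum_ke^{-bk}\Big)^2\le Cm\qquad(w\in\Omega).$$

Choose $w_0>0$ with $w_0^2\le b$ such that the closed disc $|w|\le w_0$ lies in $\Omega$, and put $p:=1+w_0^2$. Hypercontractivity yields

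$$\|G_k\|_{2p}\le(2p-1)^{k/2}\|G_k\|_2\le\sqrt m\,e^{-bk}.$$

For $|w|\le w_0$, property (i), hypercontractivity and Hölder's inequality now give

$$|\phi(w)|\le\|GG^\top-\bar G\bar G^\top\|_p\le\|G-\bar G\|_{2p}\big(\|G\|_{2p}+\|\bar G\|_{2p}\big)\le Cme^{-bD}.$$

Since $\rho\in\Omega$, the two-constants theorem gives $|\phi(\rho)|\le Cme^{-c_1D}$ for some $c_1>0$.

Choose the largest $\ell$ with $k_\ell=256(\ell+1)^22^\ell/t\le c_1D/2$. Then $2^\ell$ is at least a constant multiple of $D/\log^2D$. We conclude from

$$\Lambda(T_{\rho^2}Q)=\Lambda\big(T_\rho(\bar G\bar G^\top)\big)+\phi(\rho)+\Lambda(T_\rho R)\ge-|\phi(\rho)|-\|R\|_2 .\qquad\square$$

## 6 The Lower Bound and Successive Linearization

We now combine the preceding results.

**Proof of Theorem 2.2.** Part (a) was proved in Section 3. For (b), let $F\in\{F_5,F_8\}$ have a model of size $r$ with error $\eta=\theta n$. Take $Z,A,B,r'$ from Lemma 2.4. By (a), $Z\le5n$, so $\operatorname{tr}A(y)\le5r'n$. We estimate

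$$\mathcal I:=\int L_y\big(T_{\rho^3}Z(\cdot,y)\big)\,d\nu(y)$$

in two ways.

The polynomial $F-\lambda q$ is even in each variable. It is therefore constant on $\{\pm1\}^n$, and its gradient at a vertex $y$ has components $d_iy_i$, with $d_i$ independent of $y$. Its gradient vanishes at zero and its Hessian is at most $2I$ on $\mathbb B$, so $\sum_id_i\le2n$. We have

$$Z(x,y)=\sum_id_i(1-x_iy_i)+\lambda\big(q(x)-q(y)-\nabla q(y)^\top(x-y)\big)+3\theta n .$$

Lemma 4.2 gives $L_y(T_{\rho^3}x_i)=\rho^4y_i$. Since $\nabla q(y)^\top y=5q(y)$, the integrand of $\mathcal I$ equals

$$(1-\rho^4)\sum_id_i+3\theta n+\lambda\rho^{15}L_y(q)-\lambda\big(1-5(1-\rho^4)\big)q(y).$$

By Lemma 4.3, as $n\to\infty$,

$$\int L_y(q)\,d\nu=o(1),\qquad\int q\,d\nu=\varepsilon|\mathcal E|+o(1)\ge\tfrac14\sqrt\Delta\,n+o(1).$$

Using $1-\rho^4\le4\theta$ and (4), we obtain for large $n$

$$\mathcal I\le11\theta n-\tfrac18\lambda\sqrt\Delta\,n+o(1)\le-4\theta n. \tag{11}$$

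For the other estimate, apply $L_y$ entrywise and define

$$\Lambda(H):=\frac1{10r'n}\int\big\langle A(y),L_y(T_\rho H)\big\rangle\,d\nu(y).$$

The total mass of $\nu$ is at most $2$, and $\|A(y)\|\le\operatorname{tr}A(y)$. Thus Lemma 4.3(c) and the Cauchy–Schwarz inequality give property (i) of Proposition 5.3.

If $H$ has degree at most $D$, then $L_y(T_\rho(HH^\top))\succeq0$ by (9) and Lemma 4.2. The Fourier coefficients of $\operatorname{tr}(HH^\top)$ are bounded by its mean $\|H\|_2^2$. By Lemma 4.3(a),(b) and (H.5),

$$\int\operatorname{tr}L_y\big(T_\rho(HH^\top)\big)\,d\nu\le(1+\iota^{1/2})\|H\|_2^2\le2\|H\|_2^2 .$$

This proves property (ii). Proposition 5.3 now yields

$$\mathcal I=10r'n\,\Lambda(T_{\rho^2}B)\ge-Cr'^2n\exp(-c_0D/\log^2D),$$

with constants depending only on $\delta$. Compare this with (11), and recall that $D=\lfloor\gamma'n\rfloor$ and $r'\le r+2n+2$. The theorem follows for a sufficiently small $c\le\theta$. □

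We next check that these instances are easy for successive linearization. Let $F\in\{F_5,F_8\}$ and $a\in\mathbb R^n$, and write $x(X):=\operatorname{diag}(X)-\mathbf 1$. Consider (1) with

$$f(X):=F(x(X))+a^\top x(X),\qquad g_i(X):=X_{ii}-2\quad(i\in[n]). \tag{12}$$

This problem is strictly feasible and is equivalent to minimizing $F(x)+a^\top x$ over $\mathbb B$. Let $f^*$ be its optimal value.

With all regularization parameters equal to one, Algorithm 2.1 of [11] computes the solution of

$$\min_{X\succeq0}\ \tfrac12\|X-X^k\|^2+\langle Df(X^k),X-X^k\rangle+\alpha\sum_i\max\{0,g_i(X)\}. \tag{13}$$

It accepts the step if the actual decrease of the $\ell_1$-penalty function is at least $\rho_1$ times the decrease predicted by its linearization. By [11, Appendix A], problem (13) is a linear conic program of size $O(n^2)$.

**Proposition 6.1** *Apply this method to (12) with $X^0=I$, $0<\rho_1\le(1-\delta)/2$ and $\alpha\ge\max_{\mathbb B}\|\nabla F+a\|_\infty$. Then all iterates are feasible, every nonzero step is accepted, and*

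$$f(X^k)-f^*\le\delta^{2k}n\qquad\text{for all }k\ge1.$$

**Proof.** Suppose that $X^k$ is feasible and diagonal, and put $x^k:=x(X^k)$ and $u^k:=\nabla F(x^k)+a$. Deleting the off-diagonal entries of $X$ preserves feasibility in (13) and does not increase the objective. The subproblem thus separates. By the choice of $\alpha$, its solution corresponds to the projection $x^{k+1}$ of $x^k-u^k$ onto $\mathbb B$.

Let $s:=x^{k+1}-x^k$. The predicted decrease is $-(u^k)^\top s\ge\|s\|^2$, and the actual decrease is smaller by at most $\frac{1+\delta}2\|s\|^2$. Hence the step is accepted.

By Theorem 2.2(a), the map $x\mapsto x-\nabla F(x)$ is $\delta$-Lipschitz on $\mathbb B$. Therefore both $\|s\|$ and $\|x^k-x^*\|$ are at most $\delta^k\sqrt n$, where $x^*$ is the minimizer. Convexity and the projection inequality give

$$f(X^{k+1})-f^*\le(u^{k+1}-u^k-s)^\top(x^{k+1}-x^*)\le\delta\|s\|\,\|x^{k+1}-x^*\|\le\delta^{2k+2}n .\qquad\square$$

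For every $a$, a number of subproblems depending only on $\delta$ therefore achieves the accuracy $cn$. A single semidefinite model achieving this accuracy needs size $\exp(cn/\log^2n)$.

## 7 Final Remarks

We have shown that convex polynomial programs of fixed degree need not have linear semidefinite reformulations of polynomial size, even approximately. The polynomials in (3) have $O(n^2)$ terms and are almost quadratic on the cube. By [10], they have exact semidefinite representations there, but all of these are very large. Linearizing successively avoids this cost.

The result concerns reformulations whose constraints do not depend on the linear term $a$. Some restriction of this kind is necessary, since for one fixed $a$ the tangent plane at the solution already gives the optimal value. Our construction is probabilistic, and its constants are too small to be of numerical significance.

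Three questions remain. The first is whether the factor $\log^2n$ can be removed; it comes only from the thresholds in Lemma 5.1. The second is the case of quartics convex on the cube, which lies between Proposition 2.3 and Theorem 2.2. The third is whether the degree of the globally convex example can be reduced to six or four.

## A Proof of Lemma 3.1

Draw $\Delta n$ independent uniform tuples from $[n]^5$. Delete a tuple if it has a repeated entry, or if one of its vertices occurs in at least $200\Delta$ other tuples. Give the remaining tuples independent uniform signs. Throughout, $\Delta$ is fixed and $n\to\infty$.

*Property (H.1).* A vertex occurs in at most $5\Delta$ other tuples on average. By Markov's inequality, each tuple is deleted with probability at most $1/8+o(1)$. Hence (H.1) holds with probability at least $3/4-o(1)$. We show that each of the other properties holds with probability $1-o(1)$.

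*Property (H.2).* The probability that some $k$ tuples lie in a set of $v=\lfloor15k/4\rfloor$ vertices is at most

$$\binom{\Delta n}k\binom nv\Big(\frac vn\Big)^{5k}\le\big(C\Delta(k/n)^{1/4}\big)^k .$$

For sufficiently small $\gamma$, the sum over $1\le k\le\gamma n$ tends to zero. In particular, the remaining edges are distinct.

*Property (H.3).* Fix nonempty sets $U_i$ of largest size $u$. The count is dominated by a binomial variable with mean at most

$$m:=60\Delta n\prod_i\frac{|U_i|}n\le\frac{60\Delta u^2}n .$$

It exceeds $s:=e^2m+300u\log\Delta$ with probability at most $(em/s)^s$.

If $u\ge n/\Delta^2$, this probability is at most $e^{-s}\le(en/u)^{-100u}$. Otherwise $em/s\le(u/(en))^{1/2}$, and the same bound follows. There are at most $(en/u)^{3u}$ choices of the sets, and $\sum_{u=1}^n(en/u)^{-97u}\to0$.

*Property (H.4).* Given the edges, $\mathbf 1_U^\top M(A,x)\mathbf 1_V$ is a sum of at most $N(A,U,V)$ independent signs with coefficients bounded by $20$. By multilinearity, it suffices to consider $x\in\{\pm1\}^n$. Hoeffding's inequality and a union bound over the $16^n$ choices of $(A,U,V,x)$ prove the claim.

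*Property (H.5).* Choose $\gamma'\le\gamma/200$ so small that there are at most $2^{\gamma n/8}$ sets of size at most $44D$. Let $y$ be uniform on $\{\pm1\}^n$, and put $\bar y:=\frac1n\sum_iy_i$. For $k$ independent tuples, the probability that exactly the vertices of $U$ occur an odd number of times is

$$\mathbb E\big[\chi_U(y)\bar y^{5k}\big]\le\mathbb E\,\bar y^{2k}\le\frac{2^kk!}{n^k}.$$

Products of signs over distinct sets $K$ are orthogonal. The second moment of the inner sum in (H.5) is therefore at most

$$\sum_{k>\gamma n}\binom{\Delta n}k\varepsilon^{2k}\frac{2^kk!}{n^k}\le\sum_{k>\gamma n}2^{-k}\le2\cdot2^{-\gamma n}.$$

The expectation of the whole sum in (H.5) is thus at most $2\cdot2^{-3\gamma n/8}=o(\iota)$. Markov's inequality completes the proof. □

## References

[1] A.A. Ahmadi and P.A. Parrilo: *A convex polynomial that is not sos-convex.* Mathematical Programming 135, 2012, pp. 275–292.

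[2] A. Ben-Tal and A. Nemirovski: *Lectures on Modern Convex Optimization.* SIAM, Philadelphia, 2001.

[3] S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani: *SDP gaps from pairwise independence.* Theory of Computing 8, 2012, pp. 269–289.

[4] Y. Bilu and N. Linial: *Lifts, discrepancy and nearly optimal spectral gap.* Combinatorica 26, 2006, pp. 495–519.

[5] J. Briët, D. Dadush and S. Pokutta: *On the existence of 0/1 polytopes with high semidefinite extension complexity.* Mathematical Programming 153, 2015, pp. 179–199.

[6] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* Preprint, arXiv:2612.35578, 2026.

[7] S. Gharibian, C. Hecht and D. Rudolph: *Semidefinite extension complexity of the separable set, with applications to approximate disentanglers.* Preprint, arXiv:2609.09033, 2026.

[8] J. Gouveia, P.A. Parrilo and R.R. Thomas: *Lifts of convex sets and cone factorizations.* Mathematics of Operations Research 38, 2013, pp. 248–264.

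[9] D. Grigoriev: *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.* Theoretical Computer Science 259, 2001, pp. 613–622.

[10] J.W. Helton and J. Nie: *Semidefinite representation of convex sets.* Mathematical Programming 122, 2010, pp. 21–64.

[11] C. Kanzow, C. Nagel and M. Fukushima: *Successive linearization methods for nonlinear semidefinite programs.* Preprint, August 2003.

[12] P.K. Kothari and A.D. Lin: *Exponential lower bounds on semidefinite programming relaxations for CSPs.* Preprint, arXiv:2612.02300, 2026.

[13] P.K. Kothari, R. Mori, R. O'Donnell and D. Witmer: *Sum of squares lower bounds for refuting any CSP.* Proceedings of STOC, 2017.

[14] J.B. Lasserre: *Convex sets with semidefinite representation.* Mathematical Programming 120, 2009, pp. 457–477.

[15] J.R. Lee, P. Raghavendra and D. Steurer: *Lower bounds on the size of semidefinite programming relaxations.* Proceedings of STOC, 2015.

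[16] G. Li and K. Shu: *Bounds on the semidefinite programming complexity of the Euclidean ball.* Preprint, arXiv:2609.21089, 2026.

[17] R. O'Donnell: *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[18] OpenAI: *Exponential PSD rank of positively shifted matching matrices.* Preprint, github.com/openai/math, 2026.

[19] T. Ransford: *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[20] C. Scheiderer: *Spectrahedral shadows.* SIAM Journal on Applied Algebra and Geometry 2, 2018, pp. 26–44.

[21] G. Schoenebeck: *Linear level Lasserre lower bounds for certain k-CSPs.* Proceedings of FOCS, 2008.
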